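\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ext}{\mathrm{Ext}}

\title{Deterministic Truthful Auctions with Restricted Complements\\ and No Dominant Bidder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph valuations of rank $r$, studied by Abraham, Babaioff, Dughmi, and Roughgarden, describe bidders with synergies among sets of at most $r$ goods. Their polylogarithmic approximation mechanism for this class is randomized and truthful only in expectation. Their deterministic mechanisms need all synergies to lie in one publicly known, sparse graph.

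We show that a deterministic mechanism can achieve a polylogarithmic ratio for arbitrary private hypergraphs, with one copy of each good, provided that no single bidder dominates the market. Fix $r$, and consider $m$ goods and $n$ bidders. For some $\alpha=O(\log^{O(r)}(m+n))$, we prove the following.
\begin{enumerate}
\item There is a deterministic polynomial-time mechanism that is truthful on all hypergraph-$r$ valuations. It is an $\alpha$-approximation whenever no bidder's total value exceeds a $1/\alpha$ fraction of the optimal welfare.

\item A deterministic truthful variant is an $\alpha^2$-approximation on every instance, except when the ratio of the fractional optimum to the largest bidder's value lies in one interval of length $3$. One random bit therefore suffices for a universally truthful $O(\alpha^2)$-approximation on all instances.

\item No polynomial-time maximal-in-range mechanism comes close, unless $NP\sse P/poly$. Such mechanisms lose a polynomial factor already for $r=2$ and without a dominant bidder.
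\end{enumerate}
\end{abstract}

\newpage

\section{Introduction}

A {\em combinatorial auction} divides a set $M$ of $m$ goods among a set $N$ of $n$ bidders. Each bidder $i$ privately knows a {\em valuation} $v_i$, which assigns a value to every bundle. The {\em welfare} of disjoint bundles $S_1,\ldots,S_n$ is $\sum_i v_i(S_i)$. We write $\OPT$ for the largest possible welfare and $\vmax$ for $\max_i v_i(M)$.

When goods can complement each other in arbitrary ways, welfare is hard to approximate within a polynomial factor~\cite{LOS}. Abraham, Babaioff, Dughmi, and Roughgarden~\cite{ABDR} showed that the problem becomes much easier when each complement is small. A {\em hypergraph-$r$ valuation} is given by a list of {\em edges} $e\sse M$, with $1\le |e|\le r$ and weights $w_e\ge0$, and it is defined by
\begin{equation}\label{eq:def}
v(S)=\sum_{e\sse S}w_e .
\end{equation}
For these valuations they gave an $r$-approximation algorithm and a truthful-in-expectation $O(\log^r m)$-approximation mechanism. They also gave deterministic truthful mechanisms for the case in which all edges come from a known graph that excludes a minor or has small degree.

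The difference between these two kinds of mechanism matters. Truthfulness in expectation relies on risk-neutral bidders, and a guarantee on expected welfare says little about an auction that is held once. But determinism has been hard to come by. With multi-parameter bidders and one copy of each good, the standard deterministic technique is to fix a range of allocations in advance and optimize over it exactly. The deterministic mechanisms of~\cite{ABDR} work this way, and they use the known graph to choose the range. This leads to three questions.
\begin{enumerate}
\item Can a deterministic truthful mechanism achieve a polylogarithmic ratio when the hypergraphs are arbitrary and private?
\item If some randomness is used, how little is enough?
\item Could a better choice of a fixed range do the job?
\end{enumerate}

\subsection{Our Results}

Throughout, $r$ is a fixed constant and $\alpha=O(\log^{O(r)}(m+n))$. The leading constant may depend on $r$.
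\begin{enumerate}
\item We answer the first question positively for markets without a dominant bidder. We give a deterministic polynomial-time mechanism that is truthful and feasible on every profile of hypergraph-$r$ valuations, and that has welfare at least $\OPT/\alpha$ whenever $\vmax\le\OPT/\alpha$ (Theorem~\ref{t:main}). In particular, its welfare is always at least $\OPT/\alpha-\vmax$. It needs no prior, no bounds on the values, and no knowledge of the edges. For $r\ge2$ we know of no published deterministic truthful polynomial-time mechanism with a subpolynomial ratio on these instances.

The main difficulty is that a seed which replaces the random coins must be chosen from the bids, while no bidder may affect the seed that applies to him. Different bidders then use different seeds, and they might be offered the same goods. We design a voting rule under which the seeds in use always come from a short list. We then use a non-malleable extractor to let each group of bidders avoid the goods of every listed seed and still keep enough value.

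\item We extend the mechanism to almost the whole range of bidder sizes. Let $\LP$ be the optimum of the configuration linear program. For any $\Lambda\ge\alpha$, there is a deterministic truthful $\Lambda^2$-approximation on all instances with $\LP/\vmax\notin(\Lambda-2,\Lambda+1]$ (Theorem~\ref{t:window}). Choosing between two values of $\Lambda$ with one coin gives a universally truthful $O(\alpha^2)$-approximation on all instances. We do not know how to remove the exceptional interval without the coin.

\item We answer the third question negatively. Fix $0<\delta<1/4$. Unless $NP\sse P/poly$, no polynomial-time maximal-in-range mechanism for hypergraph-$2$ valuations is an $m^\delta$-approximation, even on instances with $n\le m$ and $\vmax\le\OPT/m^\delta$ (Theorem~\ref{t:mir}). On these instances our deterministic mechanism has a polylogarithmic ratio for all large $m$.
\end{enumerate}

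\subsection{Related Work}

For general valuations, randomized truthful mechanisms achieve the ratio $O(\sqrt m)$ with demand queries~\cite{LS05,DNS06}. The deterministic mechanism of Holzman et al.~\cite{HKMT} has ratio $O(m/\sqrt{\log m})$, and Qiu and Weinberg~\cite{QW24} showed that $\Theta(m/\log m)$ is the best ratio of a maximal-in-range mechanism with polynomial communication. Good deterministic mechanisms of other kinds are known for single-minded bidders~\cite{LOS} and, by the work of Bartal, Gonen, and Nisan~\cite{BGN03}, when every good has several copies. Eliaz and Gonen~\cite{EG26} give a recent account of the problem with one copy of each good. They obtain $O(\sqrt m)$ deterministically by relaxing truthfulness. We keep exact truthfulness, and restrict the valuations and the instances instead.

The closest work to ours is~\cite{ABDR}. Feige et al.~\cite{FFIILS} generalized hypergraph valuations to the MPH hierarchy. For that hierarchy, posted prices give ratios that depend only on the rank when the valuations are drawn from known distributions~\cite{FGL15,DFKL17}.

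Aggarwal et al.~\cite{AFGHIS} derandomized revenue-maximizing auctions for digital goods through a connection with hat-guessing games. Their guarantee also loses an additive term on the order of the largest bid. Supply is unlimited in that setting, so offers made to different bidders never conflict.

Several of our ingredients come from earlier work. The analysis of posted prices by revenue and utility follows~\cite{DNS06,FGL15}, and selling all goods as one bundle to a dominant bidder is also from~\cite{DNS06}. Our voting rule is related in spirit to the labelings of the discrete simplex by Mirzakhani and Vondr\'ak~\cite{MV15}, in which every cell sees few colors. We use the extractor of Li~\cite{Li23} as a black box. What we build from it is a variant of a correlation breaker with advice~\cite{CGL16}, and the construction resembles the reduction from seeded to two-source non-malleable extractors in~\cite{Li17}. Our lower bound is a short application of the shattering method of Buchfuhrer et al.~\cite{BDF10} and Daniely, Schapira, and Shahaf~\cite{DSS15}.

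\section{Mechanism Design Preliminaries}
\label{s:prelim}

Each bidder reports a list of edges with rational weights. A mechanism maps the reports to disjoint bundles and payments, and a bidder's {\em utility} is his value minus his payment. A deterministic mechanism is {\em truthful} if a true report maximizes each bidder's utility, whatever the others report. A distribution over such mechanisms is {\em universally truthful}.

We describe mechanisms by {\em menus}. A menu is a collection of priced bundles that includes the empty bundle at price zero. Suppose that each bidder's menu depends only on the other reports, and that he is given an entry of maximum reported utility. Then the mechanism is truthful, however ties are broken. It remains to check {\em feasibility}, meaning that the chosen bundles are disjoint.

For $B\sse N$, let $\LP(B)$ be the optimum of the configuration linear program
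\begin{eqnarray*}
\mbox{max} & \sum_{i\in B}\sum_{S\sse M} x_{iS}\,v_i(S) &\\
\mbox{subject to:} & \sum_{S} x_{iS}\le 1 & \mbox{for every $i\in B$,}\\
& \sum_{i\in B}\sum_{S\ni j} x_{iS}\le 1 & \mbox{for every $j\in M$,}\\
& x\ge 0. &
\end{eqnarray*}
The function $\LP(\cdot)$ is monotone and subadditive, $\LP(\{i\})=v_i(M)$, and $\LP:=\LP(N)\ge\OPT$. We abbreviate $N\sm\{k\}$ to $N-k$.

Given item prices and a set of available goods, a utility-maximizing bundle for a hypergraph valuation can be computed in polynomial time~\cite[Proposition 5.1]{ABDR}. Hence the ellipsoid method finds an optimal solution of the linear program, with polynomial support, in polynomial time. We fix deterministic algorithms for both tasks. The algorithm for $\LP(B)$ reads only the reports of $B$.

By appending bidders with zero valuations, we assume that $n$ is a power of two. We set
\[
L=\max\{L_0,\lceil\log(m+n)\rceil\},
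\]
where $L_0\ge \max\{r,2\}$ is a sufficiently large integer that depends only on $r$. Logarithms are to base two.

\section{Seeds in Place of Random Coins}
\label{s:tools}

This section develops two tools that do not involve auctions. The first chooses a seed by a vote that is insensitive to a few ballots. The second turns seeds into nearly independent sets of goods.

\subsection{A Stable Voting Rule}

Let $\Sigma=\{0,1\}^z$ be a set of {\em seeds}. A {\em ballot} is a subset of $\Sigma$, whose elements it {\em rejects}. An {\em electorate} is a multiset of ballots, possibly empty. The {\em distance} between two electorates is the number of insertions and deletions needed to turn one into the other.

\begin{lemma}\label{l:vote}
Fix a constant $c$, let $L$ be sufficiently large, and suppose that $|\Sigma|\le L^c$. Every electorate $\cE$ can be assigned lists $\cL_0(\cE),\ldots,\cL_{12}(\cE)\sse\Sigma$, computable in time polynomial in $L$ and $|\cE|$, with the following properties.
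\begin{enumerate}
\item[(i)] $|\cL_0(\cE)|=1$, and $|\cL_R(\cE)|\le L$ for every $R$.
\item[(ii)] If $\cE$ and $\cE'$ are at distance at most $d$ and $R+d\le12$, then $\cL_R(\cE')\sse\cL_{R+d}(\cE)$.
\item[(iii)] If every ballot rejects at most a $\delta$ fraction of $\Sigma$, then every seed in $\cL_{12}(\cE)$ is rejected by at most $L(\delta|\cE|+1)$ ballots of $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the method of conditional expectations, but we let different committees decide different bits. Choose an integer constant $I$ with $12c\log(I+1)/I\le1/2$. Regard a seed as $h=\lceil z/I\rceil$ {\em digits} of $I$ bits each, adding dummy bits that the ballots ignore and that are dropped at the end. For large $L$,
\begin{equation}\label{eq:digits}
2^{12h}\le (I+1)^{12h}\le (I+1)^{12}L^{1/2}\le L .
\end{equation}

Fix a prefix $\pi$ of fewer than $h$ digits. The {\em type} of a ballot at $\pi$ is a vector $\tau$ indexed by digits. Its entry $\tau(x)$ is the fraction of the extensions of $\pi x$ that the ballot rejects, rounded up to a power of two; zero remains zero. The number of possible types is at most $Q=(hI+2)^{2^I}$, which is polylogarithmic in $L$. For a string $x$ of fewer than $I$ bits, let $\tau(x)$ be the average of $\tau$ over the digits that extend $x$.

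Let $n_\tau$ be the number of ballots of type $\tau$. For $i=1,\ldots,I$, {\em committee} $i$ has
\[
n^i_\tau=\left\lfloor\frac{n_\tau+i-1}{I}\right\rfloor
\]
members of type $\tau$. We have $|n^i_\tau-n_\tau/I|\le1$. Moreover, inserting or deleting a ballot changes exactly one committee, and changes it by one member. Put $g(x)=\sum_\tau n_\tau\tau(x)$ and $g_i(x)=\sum_\tau n^i_\tau\tau(x)$. Then $|g(x)-Ig_i(x)|\le IQ$.

For a digit $x=x_1\cdots x_I$, the {\em regret} of bit $i$ is
\[
g_i(x_1\cdots x_{i-1}x_i)-g_i(x_1\cdots x_{i-1}\bar x_i).
\]
The bit is {\em regular} if its regret is negative, or if its regret is zero and $x_i=0$. The digit is {\em $R$-admissible} at $\pi$ if all its regrets are at most $R$ and at most $R$ of its bits are irregular. Let $\cL_R(\cE)$ consist of the seeds in which every digit is $R$-admissible at the prefix preceding it.

At a given prefix, a digit is determined by the positions of its irregular bits. So exactly one digit is $0$-admissible, and at most $(I+1)^R$ digits are $R$-admissible. With~\eqref{eq:digits}, this proves~(i).

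At each prefix, inserting or deleting a ballot changes only one function $g_i$. For a fixed digit it therefore changes the regret of at most one bit, and by at most $1$. This proves~(ii).

For~(iii), let $f(\pi)$ be the sum over the ballots of the rejected fraction of the extensions of $\pi$. Let $x$ be $12$-admissible at $\pi$. For every $i$,
\[
g(x_1\cdots x_i)-g(x_1\cdots x_{i-1}\bar x_i)\le 12I+2IQ .
\]
The average of the two terms on the left is $g(x_1\cdots x_{i-1})$, so fixing bit $i$ increases $g$ by at most $I(Q+6)$. The value of $g$ at the empty string is at most $2f(\pi)$. Hence
\[
f(\pi x)\le g(x)\le 2f(\pi)+I^2(Q+6).
\]
At the empty prefix, $f$ is at most $\delta|\cE|$. A listed seed is thus rejected by at most $2^h(\delta|\cE|+I^2(Q+6))$ ballots. Since $2^h\le L^{1/12}$, this is at most $L(\delta|\cE|+1)$ for large $L$.
\end{proof}

\subsection{Marking the Goods}

A random variable has {\em min-entropy} at least $\ell$ if it takes no value with probability above $2^{-\ell}$. We need the following special case of Li's two-source non-malleable extractor.

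\begin{theorem}[{\cite[Theorem 1.11]{Li23}}]\label{t:li}
There is a constant $\kappa>0$ such that, for all sufficiently large $\ell$, there is a polynomial-time computable function $\Ext:\{0,1\}^{100\ell}\times\{0,1\}^{100\ell}\to\{0,1\}^{\lfloor\kappa\ell\rfloor}$ with the following property. Let $U$ and $V$ be independent, with min-entropies at least $75\ell$ and $\ell$. Let $g$ and $f$ map $\{0,1\}^{100\ell}$ to itself, and suppose that at least one of them has no fixed point. Then
\[
\bigl(\Ext(U,V),\ \Ext(g(U),f(V))\bigr)
\]
is within statistical distance $2^{-\kappa\ell}$ of the same pair with its first entry replaced by an independent uniform string.
\end{theorem}

We use it to define a relation ``key $y$ {\em marks} good $j$ with label $\lambda$.'' A typical key should mark a $1/H$ fraction of any well-spread distribution of goods. It should also do so independently of any other mark, even one that is chosen after the key is known.

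\begin{lemma}\label{l:mark}
Let there be $C$ labels, let $H$ be a power of two, and let $0<\epsilon<1$. There is a marking relation with $D=(CHL/\epsilon)^{O(1)}$ keys, where $D$ is a power of two, that is computable in time polynomial in $D$ and has the following property.

Let $X$ and $X'$ be jointly distributed goods with $\Pr[X=j]\le1/D$ for all $j$, and let $\lambda$ be a label. For each key $y$, choose a key $y'$ and a label $\lambda'$, and let $A_y$ be the event that $y'$ marks $X'$ with $\lambda'$. Assume that $X\ne X'$ always, or else that $\lambda'\ne\lambda$ for every $y$. Then, for a uniformly random key $y$,
\begin{equation}\label{eq:mark}
\Ex_y\Bigl|\Pr[\mbox{$y$ marks $X$ with $\lambda$, and $A_y$}]-\tfrac1H\Pr[A_y]\Bigr|\le\epsilon .
\end{equation}
The same bound holds if every $A_y$ is the sure event.
\end{lemma}

\begin{proof}
Choose $\ell=O(\log(CHL/\epsilon))$ large enough that Theorem~\ref{t:li} applies and that
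\[
2^\ell\ge\max\{C,3(L+1)\},\qquad \lfloor\kappa\ell\rfloor\ge\log H,\qquad 3\cdot2^{-\ell}+2^{-\kappa\ell}\le\epsilon .
\]
Encode labels by $\ell$ bits. A key is a pair $y=(p,u)$, where $p$ is an element of the field of size $2^{3\ell}$ and $u\in\{0,1\}^{96\ell}$. Thus $D=2^{99\ell}$. Regard the $L$ binary digits of a good $j$ as the coefficients of a polynomial, and let $h_p(j)$ be its value at $p$, padded to $100\ell$ bits. Two distinct goods collide for at most $L$ values of $p$. We say that $y$ marks $j$ with $\lambda$ if the first $\log H$ bits of $\Ext((\lambda,p,u),h_p(j))$ are zero.

For a fixed $p$, call an outcome of $(X,X')$ {\em exceptional} in two cases: the value taken by $h_p(X)$ has probability more than $2^{-\ell-1}$, or $X\ne X'$ and $h_p(X)=h_p(X')$. Let $\delta_p$ be the probability of an exceptional outcome. The first case has probability at most $2^{\ell+1}$ times the collision probability of $h_p(X)$. On average over $p$, that collision probability is at most $1/D+L2^{-3\ell}$. Therefore
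\[
\Ex_p[\delta_p]\le 2^{\ell+1}(L+1)2^{-3\ell}+L2^{-3\ell}\le2^{-\ell}.
\]

Let $d(p,u)$ be the difference inside the absolute value in~\eqref{eq:mark}. It is the expectation of a function of $(X,X')$ with values in $[-1,1]$. If $\delta_p>1/2$, then $|d(p,u)|\le2\delta_p$. Now suppose that $\delta_p\le1/2$, and condition on a non-exceptional outcome. The resulting difference $\tilde d(p,u)$ is within $2\delta_p$ of $d(p,u)$, and $V=h_p(X)$ now has min-entropy at least $\ell$.

We claim that $|\tilde d(p,u)|>2^{-\kappa\ell}$ for at most a $2^{-\ell}$ fraction of the strings $u$. Suppose not. Classify these strings by the sign of $\tilde d$, by the first component $p'$ of $y'$, and by whether $(\lambda',y')=(\lambda,y)$. There are at most $2^{3\ell+2}$ classes, so some class has at least $2^{75\ell}$ members. Let $U=(\lambda,p,u)$ with $u$ uniform in this class, and put $g(U)=(\lambda',y')$ and $V'=h_{p'}(X')$. The pair $(V,V')$ is independent of $U$. We can write $V'=f(V)$ for a random function $f$ that is independent of $(U,V)$.

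If $(\lambda',y')\neq(\lambda,y)$ in the class, then $g$ can be extended to all strings without fixed points. Otherwise $\lambda'=\lambda$, so $X\ne X'$ always. Also $p'=p$, so $V'\ne V$ on every non-exceptional outcome, and $f$ can be chosen to have no fixed points. In both cases we apply Theorem~\ref{t:li} for each value of $f$. The average of $\tilde d$ over the class then has absolute value at most $2^{-\kappa\ell}$, a contradiction. If every $A_y$ is the sure event, we classify by sign alone and take any $g$ without fixed points.

The claim gives $\Ex|d|\le 2\,\Ex_p[\delta_p]+2^{-\ell}+2^{-\kappa\ell}\le\epsilon$.
\end{proof}

\section{A Deterministic Truthful Approximation Mechanism}
\label{s:main}

This section proves our main result.

\begin{theorem}\label{t:main}
Fix any constant $r$. There are $\alpha=O(\log^{O(r)}(m+n))$ and a deterministic, polynomial-time, truthful mechanism for hypergraph-$r$ valuations whose welfare is at least $\LP/\alpha$ whenever $\vmax\le\LP/\alpha$. In particular, it is an $\alpha$-approximation whenever $\vmax\le\OPT/\alpha$.
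\end{theorem}

The mechanism groups consecutive bidders into {\em teams}. Each team gets its own {\em shop} of goods at posted prices, and the shop is computed from reports outside the team. Section~\ref{ss:teams} defines the teams, Section~\ref{ss:ballots} explains how they vote on seeds, and Section~\ref{ss:mech} builds the shops and analyzes the mechanism.

We first fix the parameters. Let
\[
G=8L^2,\qquad J=4GL^2,\qquad K=2J .
\]
A {\em color} is an element of $\{0,1\}\times\{1,\ldots,J\}$, a {\em level} is an element of $\{0,\ldots,L\}$, and a {\em label} is a pair of a color and a level. There are $C=2J(L+1)$ labels. Let $H$ be the smallest power of two that is at least $24r^2LC$, and let
\[
\epsilon=\frac{1}{3r^2CGH^{r+1}} .
\]
Lemma~\ref{l:mark} gives a marking relation with $D=L^{O(r)}$ keys. A seed is a tuple $\sigma=(y_1,\ldots,y_r)$ of keys. There are $L^{O(r^2)}$ seeds, so Lemma~\ref{l:vote} applies once $L_0$ is large enough. Finally, set
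\[
P=r(L+1)^r,\quad \Delta=\frac{PD}{\epsilon},\quad \gamma=\frac1{4PH^r},\quad \beta=\frac{\gamma}{6r},\quad \alpha=K^2\max\Bigl\{\Delta,\frac1{\beta\gamma}\Bigr\}.
\]
Then $\alpha=L^{O(r)}$ and $\Delta>K$.

\subsection{Teams and Voters}
\label{ss:teams}

Place the bidders in order at the leaves of a complete binary tree, and identify each node with the set of bidders below it. A {\em scale} is a number $\theta=K^t$ with $t$ an integer. All of the following definitions are relative to a scale $\theta$.

A node $u$ is {\em heavy} if $\LP(u)\ge\theta$. A {\em fork} is a node with two heavy children, and a {\em voter} is a fork with no fork strictly below it. Whether a node is a fork, or a voter, depends only on the reports inside it. Voters are pairwise disjoint, and we order them from left to right.

A {\em block} is a right child whose left sibling is heavy. The {\em team} of a block $B$ is
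\[
T(B)=\bigl\{k\in B:\ \LP(\{i\in B: i<k\})<\theta\bigr\}.
\]
The {\em number} of $B$ is its position when the blocks are ordered by their first bidders. Distinct right children have distinct first bidders, so distinct blocks have distinct numbers.

Teams are pairwise disjoint. Indeed, if a block $B'$ lies strictly inside $B$, then so does its heavy left sibling, and no bidder of $B'$ is in $T(B)$. The reports of the bidders before $k$ determine whether $k$ is in a team and, if so, its block and the block's number. Finally, if $B$ is the right child of a voter, then $B$ is a heavy block, and so $\LP(T(B))\ge\theta$.

\begin{lemma}\label{l:count}
Fix a scale $\theta$.
\begin{enumerate}
\item[(a)] Suppose that every bidder of a node $u$ has $v_i(M)<\theta$, and that $\LP(u)\ge J\theta$. Then $u$ contains at least $G$ voters.
\item[(b)] Suppose that $\vmax<\theta$, and let $B$ be the right child of one of the first $G$ voters. Then the number of $B$ is at most $J$, and $\theta\le\LP(\{1,\ldots,k-1\})<K\theta$ for every $k\in T(B)$.
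\end{enumerate}
\end{lemma}

\begin{proof}
Consider at most $L$ disjoint subtrees that together contain fewer than $G$ voters, and let $S$ be the set of their bidders. Every fork lies on the path from a voter to the root, so the subtrees contain at most $(G-1)L$ forks. The parent of a heavy node is heavy. Hence the heavy nodes of the subtrees form a forest of at most $L$ trees, whose branching nodes are the forks. This forest has at most $GL$ leaves, and so at most $GL(L+1)\le J$ nodes.

Suppose also that no single bidder of $S$ is heavy. Then $S$ is covered by non-heavy nodes, each of which is the root of a subtree or a child of a node of the forest. There are at most $L+2GL(L+1)\le J$ such nodes, so $\LP(S)<J\theta$ by subadditivity.

Taking $S=u$ proves~(a). For~(b), let $S$ be the set of bidders before $B$. It consists of at most $L$ maximal nodes, which contain fewer than $G$ voters. The number of $B$ equals the number of heavy left children contained in $S$, so it is at most $J$. The set $S$ contains the heavy sibling of $B$, which gives the lower bound. The upper bound follows from $\LP(S)<J\theta$, the definition of $T(B)$, and $J+1\le K$.
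\end{proof}

\subsection{Ballots}
\label{ss:ballots}

Consider a voter at scale $\theta$, and let $T$ be the team of its right child. If some $i\in T$ has $v_i(M)>\theta/\Delta$, the voter's ballot is empty. Otherwise the ballot is defined as follows.

Let $x$ be the computed optimal solution for $\LP(T)$, and let $\Omega=\LP(T)\ge\theta$. Write $w_{ie}$ for bidder $i$'s weight on $e$, which is zero if he does not list $e$. Define
\[
\omega(e)=\sum_{i\in T}\sum_{S\supseteq e}x_{iS}\,w_{ie},\qquad q_j=\sum_{e\ni j}\omega(e).
\]
By~\eqref{eq:def} and the constraints of the linear program,
\begin{equation}\label{eq:q}
\sum_e\omega(e)=\Omega,\qquad \sum_jq_j\le r\Omega,\qquad q_j\le\sum_{i\in T}\sum_{S\ni j}x_{iS}\,v_i(M)\le\frac\theta\Delta .
\end{equation}
Let $a(j)$ be the least integer $a\ge0$ with $q_j\le2^a\theta/m$. It is at most $L$, so it is a level.

The {\em pattern} of an edge is the sequence of the values $a(j)$ of its goods, listed in the order of the goods. There are at most $P$ patterns. Let $(a_1,\ldots,a_s)$ be the first pattern of largest total weight $\omega$; this weight is at least $\Omega/P$. Let $(X_1,\ldots,X_s)$ be a random edge with this pattern, drawn with probability proportional to $\omega$. The goods $X_1,\ldots,X_s$ are always distinct, and by~\eqref{eq:q},
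\begin{equation}\label{eq:spread}
\Pr[X_b=j]\le\frac{Pq_j}{\Omega}\le\frac P\Delta=\frac\epsilon D\qquad\mbox{for all $b$ and $j$.}
\end{equation}
The mechanism never samples this edge. It only computes probabilities, which are sums over a polynomial number of edges.

For a seed $\sigma=(y_1,\ldots,y_r)$ and a color $c$, let $F_c$ be the event that $y_b$ marks $X_b$ with $(c,a_b)$ for every $b\le s$. The ballot rejects $\sigma$ unless all of the following hold.
\begin{enumerate}
\item[(A1)] For every $t\le r$, every $b\le s$ and every label $\lambda$, the key $y_t$ marks $X_b$ with $\lambda$ with probability at most $2/H$.
\item[(A2)] For every color $c$, $\Pr[F_c]\ge H^{-s}/2$.
\item[(A3)] For every color $c$, every $b\le s$, every key $y'$ and every label $\lambda'\ne(c,a_b)$, the event $A$ that $y'$ marks $X_b$ with $\lambda'$ satisfies $\Pr[F_c\cap A]\le H^{-s}(\Pr[A]+1/H)$.
\end{enumerate}
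Condition (A1) says that $\sigma$ does little harm when another team uses it. Conditions (A2) and (A3) say that $\sigma$ serves this team well, whichever harmless seeds the others use. The ballot depends only on the scale and on the reports inside the voter.

\begin{lemma}\label{l:ballot}
Every ballot rejects at most a $1/G$ fraction of the seeds.
\end{lemma}

\begin{proof}
We may assume that the ballot is defined by (A1)--(A3). Let $\sigma$ be uniformly random. By~\eqref{eq:spread}, Lemma~\ref{l:mark} and Markov's inequality, each of the at most $r^2C$ conditions in (A1) fails with probability at most $\epsilon H$.

Next fix $c$ and $b$. For each $\sigma$, choose $y'$ and $\lambda'\ne(c,a_b)$ to maximize $\Pr[F_c\cap A]-H^{-s}\Pr[A]$, and let $A$ be the resulting event. Let $F^t$ be the event that the first $t$ conditions in the definition of $F_c$ hold. We claim that, for $1\le t\le s$,
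\begin{equation}\label{eq:peel}
\Ex_\sigma\Bigl|\Pr[F^t\cap A]-\tfrac1H\Pr[F^{t-1}\cap A]\Bigr|\le\epsilon .
\end{equation}
Fix all keys except $y_t$. This fixes the event $F^{t-1}$, and it makes $(y',\lambda')$ a function of $y_t$. If $\Pr[F^{t-1}]\le\epsilon$, both terms lie in $[0,\epsilon]$ and we are done. Otherwise, conditioned on $F^{t-1}$, the good $X_t$ takes each value with probability at most $1/D$, by~\eqref{eq:spread}. Apply Lemma~\ref{l:mark} to the conditional distribution of $(X_t,X_b)$ and the label $(c,a_t)$. Its assumption holds, because the goods differ if $t\ne b$ and the labels differ if $t=b$. This proves~\eqref{eq:peel}.

Summing over $t$ with weights $H^{t-s}\le1$ gives
\[
\Ex_\sigma\bigl|\Pr[F_c\cap A]-H^{-s}\Pr[A]\bigr|\le r\epsilon .
\]
So (A3) fails for this $c$ and $b$ with probability at most $r\epsilon H^{r+1}$. The same argument with the sure event in place of $A$ gives the same bound for (A2) and this $c$. In total, $\sigma$ is rejected with probability at most
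\[
r^2C\epsilon H+(r+1)C\cdot r\epsilon H^{r+1}\le3r^2C\epsilon H^{r+1}=1/G. \qedhere
\]
\end{proof}

\subsection{Description and Analysis of the Mechanism}
\label{ss:mech}

Let $\cE(\theta)$ be the electorate formed by the ballots of the first $G$ voters at scale $\theta$ and of the first $G$ voters at scale $K\theta$. If a scale has fewer than $G$ voters, we take all of them. For a node $B$, define $\cE_B(\theta)$ in the same way, using only voters that are disjoint from $B$. Thus $\cE_B(\theta)$ depends on no report in $B$.

Let $B$ be a block at scale $\theta=K^t$ whose number $\nu$ is at most $J$. Its {\em color} is $c=(t\bmod2,\nu)$. Its {\em seed} is the unique element of $\cL_0(\cE_B(\theta))$. Its {\em list} is
\[
\cL_8(\cE_B(\theta))\cup\cL_8(\cE_B(\theta/K)).
\]
The list has at most $2L$ seeds, and it contains the block's own seed. A good $j$ is in the block's {\em shop at level $a$} if both of the following hold:
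\begin{enumerate}
\item some key of the block's seed marks $j$ with $(c,a)$;
\item no key of any seed in the block's list marks $j$ with a label other than $(c,a)$.
\end{enumerate}
A good is in the shop at no more than one level. Its price at level $a$ is $\beta2^a\theta/m$. The mechanism appears in Figure~\ref{f:mech}.

\begin{figure}[t]
\hrule\medskip
\textbf{Input}: reported hypergraph-$r$ valuations $v_1,\ldots,v_n$.\\
For each bidder $k$:
\begin{enumerate}
\item Let $\theta$ be the largest scale that is at most $\LP(\{1,\ldots,k-1\})$. Let $B$ be the block at scale $\theta$ with $k\in T(B)$.

\item Call $k$ {\em eligible} if $\theta$ and $B$ exist, the number of $B$ is at most $J$, and:
\begin{enumerate}
\item[(E1)] $v_i(M)<\theta/K$ for every $i\ne k$;
\item[(E2)] $\LP(N-k)\le K^2\theta/2$;
\item[(E3)] no fork at scale $\theta$ is contained in $B\sm\{k\}$.
\end{enumerate}
If $k$ is not eligible, he receives nothing and pays nothing.

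\item Otherwise, simulate a sale in the shop of $B$ at scale $\theta$. All members of $T(B)$, eligible or not, arrive in order. Each removes a utility-maximizing bundle from the remaining goods.

\item Give $k$ the bundle that he removes in this simulation, and charge him its price.
\end{enumerate}
\caption{\textsf{The deterministic mechanism of Theorem~\ref{t:main}.}\label{f:mech}}
\medskip\hrule
\end{figure}

The mechanism runs in polynomial time. It solves polynomially many linear programs and demand problems, it uses three scales for each bidder, and the numbers of keys, seeds and labels are polylogarithmic. The next three propositions complete the proof of Theorem~\ref{t:main}.

\begin{proposition}\label{p:truth}
The mechanism is truthful.
\end{proposition}

\begin{proof}
Fix a bidder $k$. His scale, block and color are determined by earlier bidders. Conditions (E1)--(E3) do not involve his report. The shop and its prices depend only on reports outside $B$, and the goods remaining when $k$ arrives depend in addition only on earlier members of his team. So $k$ receives a best entry of a menu that he cannot influence.
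\end{proof}

For feasibility we need to know that eligible bidders see nearly the true electorates.

\begin{lemma}\label{l:close}
Let $k$ be eligible, with scale $\theta$ and block $B$. For $\theta'\in\{\theta,\theta/K\}$, the electorates $\cE_B(\theta')$ and $\cE(\theta')$ are at distance at most $4$.
\end{lemma}

\begin{proof}
Consider a voter at scale $\theta$ or $K\theta$ that meets $B$. It is a fork at scale $\theta$, and it either contains $B$ or lies inside $B$. By (E3) it contains $k$. So at each of these two scales at most one voter meets $B$. Omitting that voter changes the first $G$ voters by at most one deletion and one insertion.

The left sibling of $B$ has value $\LP(\cdot)\ge\theta\ge J\theta/K$. By (E1) and Lemma~\ref{l:count}(a), it contains at least $G$ voters at scale $\theta/K$. Hence the first $G$ voters at that scale all lie before $B$, and none of them is omitted.
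\end{proof}

\begin{proposition}\label{p:feasible}
On every profile, the allocated bundles are pairwise disjoint.
\end{proposition}

\begin{proof}
Let $k$ and $k'$ be distinct eligible bidders, with scales $\theta\ge\theta'$ and blocks $B$ and $B'$. If they have the same scale and the same block, they take part in the same simulation and receive disjoint bundles. Assume that they do not.

By (E2) for $k'$ and (E1) for $k$,
\[
\theta\le\LP\le\LP(N-k')+v_{k'}(M)<K^2\theta'/2+\theta/2 .
\]
So $\theta<K^2\theta'$, which means that $\theta'\in\{\theta,\theta/K\}$. The two blocks have different colors: their numbers differ if $\theta'=\theta$, and the parities of their scales differ otherwise.

By Lemma~\ref{l:close}, both $\cE_B(\theta')$ and $\cE_{B'}(\theta')$ are within distance $4$ of $\cE(\theta')$. They are thus within distance $8$ of each other. By Lemma~\ref{l:vote}(ii), the seed of $B'$ lies in $\cL_8(\cE_B(\theta'))$, and hence in the list of $B$. Every good in the shop of $B'$ is marked by a key of this seed with a label that has the color of $B'$. The shop of $B$ excludes all such goods.
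\end{proof}

\begin{proposition}\label{p:welfare}
If $\vmax\le\LP/\alpha$, then the welfare is at least $\LP/\alpha$.
\end{proposition}

\begin{proof}
We may assume that $\LP>0$. Let $\theta$ be the scale with
\[
J\theta\le\LP<JK\theta=K^2\theta/2 .
\]
Since $\alpha\ge K^2\Delta$, we have $\vmax\le\theta/\Delta<\theta/K$. By Lemma~\ref{l:count}(a), there are at least $G$ voters at scale $\theta$. The ballots of the first $G$ are defined by (A1)--(A3), and they belong to both $\cE(\theta)$ and $\cE(\theta/K)$.

We first find a voter that accepts every relevant seed. Let
\[
\cL^*=\cL_{12}(\cE(\theta))\cup\cL_{12}(\cE(\theta/K)).
\]
Each of the two electorates has at most $2G$ ballots. By Lemmas~\ref{l:vote}(iii) and~\ref{l:ballot}, each seed in $\cL^*$ is rejected by at most $3L$ of the first $G$ voters at scale $\theta$. We have $|\cL^*|\le2L$ and $6L^2<G$, so one of these voters rejects no seed in $\cL^*$. Let $B$ be its right child, and use the notation of Section~\ref{ss:ballots} for its team $T$.

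By Lemma~\ref{l:count}(b), every member of $T$ has scale $\theta$, and the number of $B$ is at most $J$. Conditions (E1) and (E2) hold by the choice of $\theta$, and (E3) holds because there is no fork strictly below a voter. So all members of $T$ are eligible, and every purchase in their simulation takes place. By Lemmas~\ref{l:close} and~\ref{l:vote}(ii), the list of $B$ is contained in $\cL^*$.

We next show that the shop retains enough edges. Let $c$ be the color of $B$, and let $F_c$ refer to the seed of $B$. Let $Y$ be the set of goods $j$ that are in the shop at level $a(j)$. If $F_c$ occurs, then $X_1,\ldots,X_s$ all lie in $Y$, unless a key of a listed seed marks some $X_b$ with a label other than $(c,a_b)$. There are at most $r\cdot2Lr\cdot C$ choices of the index, the key and the label. For each choice, (A1) for the listed seed and (A3) for the seed of $B$ show that this happens together with $F_c$ with probability at most $3H^{-s-1}$. By (A2) and the choice of $H$,
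\[
\Pr[X_1,\ldots,X_s\in Y]\ge H^{-s}\Bigl(\frac12-\frac{6r^2LC}{H}\Bigr)\ge\frac{H^{-r}}4 .
\]
The chosen pattern has weight at least $\Omega/P$, so
\begin{equation}\label{eq:kept}
\sum_{e\sse Y}\omega(e)\ge\gamma\Omega .
\end{equation}

Finally we analyze the sale. The price $p_j$ of a good $j\in Y$ satisfies $\beta q_j\le p_j\le\beta(2q_j+\theta/m)$. By~\eqref{eq:q} and $\theta\le\Omega$,
\begin{equation}\label{eq:cheap}
\sum_{j\in Y}p_j\le3r\beta\Omega=\gamma\Omega/2 .
\end{equation}
Let $Z$ be the set of goods sold to the team, let $\mathrm{Rev}$ be their total price, and let $u_i\ge0$ be the utility of $i\in T$. For every bundle $S$, the goods of $(S\cap Y)\sm Z$ were available to $i$. Averaging with the weights $x_{iS}$ and summing over the team gives
\begin{align*}
\sum_{i\in T}u_i
&\ge\sum_{i\in T}\sum_Sx_{iS}\Bigl(v_i\bigl((S\cap Y)\sm Z\bigr)-\sum_{j\in S\cap Y}p_j\Bigr)\\
&\ge\sum_{e\sse Y}\omega(e)-\sum_{j\in Y\cap Z}q_j-\sum_{j\in Y}p_j
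\ \ge\ \frac{\gamma\Omega}2-\frac{\mathrm{Rev}}\beta ,
\end{align*}
where the last step uses~\eqref{eq:kept} and~\eqref{eq:cheap}. Since $\beta\le1$, the welfare of the team is
\[
\sum_{i\in T}u_i+\mathrm{Rev}\ \ge\ \frac{\beta\gamma\Omega}2\ \ge\ \frac{\beta\gamma\theta}2\ \ge\ \frac{\beta\gamma}{K^2}\,\LP\ \ge\ \frac{\LP}{\alpha}. \qedhere
\]
\end{proof}

\begin{remark}
The proof extends to the MPH-$r$ valuations of~\cite{FFIILS}, given a demand oracle and a second oracle that returns, for a bundle $S$, a hypergraph-$r$ valuation that is at most $v_i$ everywhere and equals $v_i$ on $S$. In the definition of $\omega$, the term for $(i,S)$ then uses the weights of that hypergraph. Nothing else changes.
\end{remark}

\section{Markets with a Dominant Bidder}
\label{s:window}

When one bidder is large, the mechanism of Figure~\ref{f:mech} may sell nothing. We now add the option of buying all the goods. This covers every value of $\LP/\vmax$ outside a short interval, whose position the designer can choose. We assume that $\vmax>0$ when discussing welfare.

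\begin{theorem}\label{t:window}
Fix any constant $r$, and let $\Lambda\ge\alpha$ be rational. There is a deterministic, polynomial-time, truthful mechanism for hypergraph-$r$ valuations whose welfare is at least $\LP/\Lambda^2$ whenever $\LP/\vmax\notin(\Lambda-2,\Lambda+1]$.
\end{theorem}

\begin{proof}
Let $V_k=\max_{i\ne k}v_i(M)$, with $V_k=0$ if there is no other bidder. We make two changes to Figure~\ref{f:mech}. First, bidder $k$ is eligible only if, in addition,
\begin{equation}\label{eq:gate}
\LP(N-k)>\Lambda V_k .
\end{equation}
Second, every bidder $k$ may give up his outcome and instead buy $M$ at the price
\[
\Pi_k=\max\Bigl\{V_k,\ \frac{\LP(N-k)}{\Lambda-1}\Bigr\}.
\]
The simulations are unchanged. Let $k^*$ be the first bidder with $v_{k^*}(M)=\vmax$. In case of a tie, $k^*$ takes the new option and every other bidder declines it. Menus still depend only on the other reports, so the mechanism is truthful.

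Every $k\ne k^*$ has $\Pi_k\ge\vmax$, so only $k^*$ can take the new option. If he does, then $\LP(N-k^*)\le(\Lambda-1)\vmax$, and so $\LP\le\Lambda\vmax$. Then~\eqref{eq:gate} fails for every other bidder. If he does not, Proposition~\ref{p:feasible} applies. So the mechanism is feasible.

Suppose that $\LP>(\Lambda+1)\vmax$. Then $\LP(N-k)>\Lambda\vmax$ for every $k$. Hence~\eqref{eq:gate} always holds and $\Pi_k>\vmax$. The outcome is that of Figure~\ref{f:mech}, and Theorem~\ref{t:main} gives welfare at least $\LP/\alpha$.

Suppose that $\LP\le(\Lambda-2)\vmax$. If $\LP(N-k^*)\le(\Lambda-1)V_{k^*}$, then $k^*$ is not eligible and $\Pi_{k^*}=V_{k^*}\le\vmax$, so he buys $M$. Otherwise
\[
\Pi_{k^*}=\frac{\LP(N-k^*)}{\Lambda-1}\le\frac{\Lambda-2}{\Lambda-1}\,\vmax .
\]
His utility, and hence the value of whatever he receives, is then at least $\vmax/\Lambda$. In both cases the welfare is at least $\vmax/\Lambda\ge\LP/\Lambda^2$.
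\end{proof}

The exceptional intervals for $\Lambda=\alpha,\alpha+3,\alpha+6,\ldots$ are pairwise disjoint. Choosing uniformly among the first $2^b$ of these values gives the following.

\begin{corollary}
Fix any constant $r$. For every $b\ge1$ there is a polynomial-time, universally truthful mechanism for hypergraph-$r$ valuations that uses $b$ random bits. On every instance, its welfare is at least $\OPT/(\alpha+3\cdot2^b)^2$ with probability at least $1-2^{-b}$. In particular, one random bit gives an $O(\alpha^2)$-approximation in expectation.
\end{corollary}

\begin{remark}
Inside the exceptional interval the mechanism of Theorem~\ref{t:window} is still truthful and feasible, but we prove no welfare guarantee. There the grand bundle can be too expensive for everyone, while the bidders who carry the welfare just fail~\eqref{eq:gate}. Whether a deterministic truthful mechanism can achieve a polylogarithmic ratio on all instances in polynomial time remains open.
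\end{remark}

\section{A Lower Bound for Maximal-in-Range Mechanisms}
\label{s:mir}

An allocation rule is {\em maximal in range} if, for each $m$ and $n$, it maximizes the reported welfare over a set of allocations that is fixed in advance. This section shows that such a rule cannot give Theorem~\ref{t:main}.

\begin{theorem}\label{t:mir}
Fix $0<\delta<1/4$. Unless $NP\sse P/poly$, no polynomial-time maximal-in-range rule for hypergraph-$2$ valuations is an $m^\delta$-approximation on all instances with $n\le m$ and $\vmax\le\OPT/m^\delta$.
\end{theorem}

Let $\cH$ be a family of functions from a set $T$ to $N$. It {\em $3$-shatters} a set $A\sse T$ if there are three-element sets $N_j\sse N$, for $j\in A$, such that every element of $\prod_{j\in A}N_j$ is the restriction of a member of $\cH$.

\begin{theorem}[{\cite[Theorem 1.5]{DSS15}}]\label{t:dss}
If $n\ge3$ and the largest set that $\cH$ $3$-shatters has size $d$, then $|\cH|\le(|T|\,n^3)^d\,2^{|T|}$.
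\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:mir}]
Suppose that such a rule exists. Let $m$ be large, and put $a=\lceil m^\delta\rceil$, $n=11a$ and $t=\lceil m/a\rceil$. For a function $f:M\to N$, give bidder $i$ weight $1$ on each single good of $f^{-1}(i)$. Then $\OPT=m$. For a uniformly random $f$, the Chernoff bound shows that $\vmax\le2m/n\le\OPT/m^\delta$ with probability at least $1/2$. In that case some allocation in the range agrees with $f$ on at least $t$ goods.

For a set $T$ of $t$ goods, let $\cH_T$ consist of the functions from $T$ to $N$ that are restrictions of allocations in the range. By a union bound, some $T$ satisfies
\[
|\cH_T|\ge\frac{n^t}{2\binom mt}\ge\frac12\Bigl(\frac n{ea}\Bigr)^t\ge\frac{4^t}2 .
\]
By Theorem~\ref{t:dss}, the family $\cH_T$ $3$-shatters a set of at least $(t-1)/\log(tn^3)$ goods. There are at most $n^3$ triples of bidders. So there are three bidders and a set $A$ of $\Omega(m^{1-4\delta}/\log m)$ goods such that every division of $A$ among these three bidders occurs in the range. We take $A$ and the three bidders as advice.

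Now consider a graph with at most $|A|$ vertices and three terminals. It is NP-hard to find the fewest edges whose removal separates the terminals from one another~\cite{DJPSY}. Identify the vertices with goods of $A$. Give each of the three bidders weight $1$ on every edge of the graph, and weight $m^2$ on a terminal of his own. All other weights are zero. The optimal welfare is $3m^2$, plus the number of edges, minus the size of a minimum three-terminal cut. The range contains an optimal allocation, so the rule computes this number. Since $|A|=m^{\Omega(1)}$, it follows that $NP\sse P/poly$.
\end{proof}

\end{document}
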